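# Probabilistic cellular automata at equilibrium: rigidity, stability, and inference from one snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the equilibrium of a probabilistic cellular automaton with a local transition matrix determines its dynamics up to symmetry. In these systems, each site copies a random neighbor and then mutates according to a stochastic matrix $T$. Let $T$ be nonsingular, irreducible and aperiodic, and let the network, finite or infinite, contain three sufficiently distant sites. We prove that the matrices with the same invariant measure as $T$ are exactly those obtained by following $T$ with a relabeling of the alphabet that preserves this measure. Three-site marginals suffice, and two-site marginals do not. On bounded-degree graphs with $N$ sites, a least squares estimator recovers $T$, up to these relabelings, from a single configuration at the optimal rate $N^{-1/2}$. On periodic lattices, unknown symmetric interaction weights can be recovered together with $T$ at the same rate.

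## 1 Introduction

Many interacting systems are observed only once. A map of genetic types, opinions or linguistic traits is the outcome of a long evolution whose history is unavailable. For a reversible system, the equilibrium reveals an energy function. Without reversibility there is usually no formula for the equilibrium, and it is unclear how much of the update rule it retains.

We answer this question for the probabilistic cellular automata (PCA) of Bayraktar, Lu, Maggioni, Wu and Yang [3], placed on a general network. A *network* is an irreducible aperiodic stochastic matrix $W$ on a finite or countable set $V$ of sites, with finitely many nonzero entries in each row. Fix an alphabet $[K]=\{1,\dots,K\}$ with $K\ge2$ and a stochastic $K\times K$ matrix $T$, the *local transition matrix*. Given $X(t)\in[K]^V$, the sites update independently, with
$$
\mathbb P\{X_x(t+1)=k\mid X(t)\}=\sum_{y\in V}W_{xy}\,T(X_y(t),k). \tag{1.1}
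$$
Thus $x$ chooses a *parent* with law $W_{x\cdot}$ and applies one step of $T$ to the parent's state.

We call $W$ a *graph network* if there is a connected undirected graph such that $W_{xy}>0$ exactly when $x$ and $y$ are equal or adjacent. The *cycle model* of [3] has $V=\mathbb Z/N\mathbb Z$ and $W_{x\cdot}$ uniform on $\{x-n_v,\dots,x+n_v\}$; we take $n_v\ge1$. When $T$ is *primitive*, that is, irreducible and aperiodic, the PCA has a unique invariant measure $\pi_T$ (Lemma A.1).

The authors of [3] ask whether $\pi_T$ determines $T$, and they answer in the negative. Their Example 3.4 gives two matrices with the same invariant measure on two sites. Their Theorem 4.11 shows that a loss built from one-site marginals has multiple minimizers. We show that the answer changes once three-site correlations are used.

### 1.1 Main results

**Rigidity.** Put $D=\binom{K+1}{3}$. Suppose that the network contains three sites, no two of which can have a common ancestor fewer than $D$ steps in the past. For the cycle model this means $N\ge6n_v(D-1)+3$. Theorem 2.9 states that, for *every* nonsingular primitive $T$ and every stochastic $T'$,
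$$
\pi_T\text{ is invariant for }T'\quad\Longleftrightarrow\quad T'=T\sigma\text{ for a relabeling }\sigma\text{ of }[K]\text{ that preserves }\pi_T .
$$
No reversibility, genericity or high-noise condition is needed. In particular, $T$ is unique whenever the $K$ letters have distinct stationary frequencies. Examples 2.4 and 2.5 show that neither nonsingularity nor the condition on the network can be dropped.

**Invariant measures and local transition matrices.** Theorem 3.1 covers small networks as well. On every finite graph network with at least three sites, almost every $T$ is given by an explicit rational function of $\pi_T$. Theorem 3.3 shows that, for positive matrices on large bounded-degree graphs, the Hellinger distance from $\pi_T$ to $\pi_{T'}$ has the exact order
$$
\min\Big\{1,\ \sqrt N\,\min_\sigma\|T'-T\sigma\|\Big\},
$$
with $T$ and $\sigma$ as above. The perturbation bound in [3, Theorem 3.5] is one-sided, and its constant is exponential in $N$.

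**Inference from one snapshot.** Theorem 4.1 gives a least squares estimator (LSE) with error $O(N^{-1/2})$ from one configuration, observed at any unknown time $t\ge C\log N$. Proposition 4.2 shows that this rate is optimal. Theorem 4.3 recovers $T$ and unknown symmetric weights jointly on periodic lattices of any dimension. In particular, it recovers the radius $n_v$. Large-$N$ inference, joint inference of the weights, and estimation of $n_v$ are proposed as open directions in [3, Section 5].

### 1.2 Related work

**Voter and influence models.** The dynamics (1.1) is a case of the influence model [2], whose moments satisfy closed linear recursions. It is also a multitype relative of the noisy voter model [8]. We use the classical representation of such systems by coalescing ancestral lines [11]. For perturbation results for PCA that are uniform in the system size, in a weaker metric, see [12].

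**Inference from steady states.** Apart from [3], the closest work is by Kitching et al. [10]. They recover a noise-to-order ratio of a binary model from stationary pair statistics, and conjecture that such inference extends to other Markov systems. Burden and Tang [4] estimate a nonreversible mutation matrix in a well-mixed population from many independent loci, using a small-mutation approximation. Dettmer, Nguyen and Berg [7] use three-spin correlations and approximate expansions to infer asymmetric Ising couplings. Our LSE follows the principle, used by Dettmer and Berg [6], of seeking parameters that leave the observed statistics invariant.

For linear systems, higher cumulants give generic or local identifiability from the steady state [15, 16]. See [17] for uniqueness results for diffusions and [9] for collective steady states of particle systems. These results do not cover (1.1). To our knowledge, neither the classification nor a consistent single-snapshot estimator of a general $T$ was known.

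**Markov models on trees.** Chang [5] identifies a Markov model on a fixed tree from triples of leaves, under nonsingularity and a condition that fixes the hidden labels. Lemma 2.7 uses the uniqueness of an orthogonal tensor decomposition, which also underlies the methods of [1]. Our marginals are infinite mixtures over unobserved genealogies, and mixtures of tree models can fail to be identifiable [13]. The new step is to isolate the earliest possible merger of ancestral lines by a Cayley–Hamilton argument, and then to use positivity to exclude cancellation.

| Notation | Meaning |
|---|---|
| $\mathbf P_T$, $\pi_T$ | transition kernel and invariant measure of the PCA |
| $p$, $\mathbf 1$ | invariant row vector of $T$; column vector of ones |
| $N$, $D$ | number of sites; $D=\binom{K+1}{3}$ |
| $\Vert\cdot\Vert$, $\operatorname{dist}$ | Euclidean (Frobenius) norm of an array; associated distance |
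| $c$, $C$ | positive constants that may change from line to line |

## 2 Equilibrium properties: symmetries and rigidity

This section classifies the matrices that share a given invariant measure. The classification, Theorem 2.9, follows from the stability estimate in Proposition 2.8, which is also the basis of our statistical results. Throughout, $T$ is primitive. Every one-site marginal of $\pi_T$ equals $p$ by Lemma A.1. We use the following notions.

- *Centered functions.* Matrices act on functions $f\in\mathbb R^K$, written as columns. Put $\Delta_r(f_1,\dots,f_r)=\sum_kp_k\prod_if_i(k)$. Adjoints and orthogonality refer to the inner product $\Delta_2$. Let $\mathcal H=\{f:pf=0\}$ and $A=T|_{\mathcal H}$. Then $A$ is a contraction and $A^t\to0$. We identify a linear map $S$ of $\mathcal H$ with its extension to $\mathbb R^K$ given by $S\mathbf 1=\mathbf 1$.

- *Forms.* For an $r$-linear form $m$, put $(m\circ S)(f_1,\dots,f_r)=m(Sf_1,\dots,Sf_r)$. Thus $(m\circ R)\circ S=m\circ(RS)$. If $m$ is viewed as a linear functional on tensors, then $m\circ S=mS^{\otimes r}$. We say that $S$ *fixes* $m$ if $m\circ S=m$.

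- *Marginals.* For $\mathbf x\in V^r$, with repetitions allowed, put
$$
\mu_{\mathbf x}(f_1,\dots,f_r)=\mathbb E_{\pi_T}\prod_if_i(X_{x_i}),\qquad \nu_{\mathbf x}=\sum_{\mathbf y\in V^r}\Big(\prod_iW_{x_iy_i}\Big)\mu_{\mathbf y}.
$$
If the sites of $\mathbf x$ are distinct, the marginal of $\pi_T\mathbf P_{T'}$ at $\mathbf x$ is $\nu_{\mathbf x}\circ T'$. In particular,
$$
\mu_{\mathbf x}=\nu_{\mathbf x}\circ T\qquad\text{when the sites of $\mathbf x$ are distinct.} \tag{2.1}
$$

- *Separation.* A *walk* is a Markov chain with transition matrix $W$. Let $\operatorname{sep}(x,y)$ be the least $t\ge0$ such that independent walks from $x$ and $y$ coincide at time $t$ with positive probability. It is finite because $W$ is irreducible and aperiodic. On a graph network it is half the graph distance, rounded up.

- *Symmetry group.* For nonsingular $T$, put
$$
\Gamma_T=\{\sigma:\ T^{-j}\sigma T^j\text{ is a permutation matrix for every }j\in\mathbb Z\}. \tag{2.2}
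$$
This is a group of permutation matrices, and $T\Gamma_T=\Gamma_TT$.

**Lemma 2.1.** *Let $\tau\ge0$ be the first meeting time of independent walks from $x$ and $y$, and put $H_{xy}=\mathbb E[(A^*)^\tau A^\tau;\tau<\infty]$. Then $0\le H_{xy}\le I$, and $H_{xy}$ is positive definite if $T$ is nonsingular. For $f,g,h\in\mathcal H$,*
$$
\mu_{xy}(f,g)=\Delta_2(f,H_{xy}g),\qquad \mu_{xxy}(f,g,h)=\Delta_3(f,g,H_{xy}h). \tag{2.3}
$$

**Proof.** The operator bounds hold because $A$ is a contraction and $\mathbb P\{\tau<\infty\}>0$. Iterate (2.1) until the walks meet or until time $t$, and use $\mu_{zz}=\Delta_2$. The contribution of $\{\tau>t\}$ tends to zero because $A^t\to0$. This proves the first identity.

Since $h$ is centered, $\mu_{xxy}(f,g,h)=\mu_{xy}(fg-p(fg)\mathbf 1,h)$. The second identity now follows from the first, because $H_{xy}h$ is centered. ∎

### 2.1 Examples: what the invariant measure cannot detect

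The first example shows the ambiguity that remains in Theorem 2.9. The other three explain its hypotheses.

**Example 2.2 (Relabelings).** Let $p$ be uniform and $T=\lambda I+(1-\lambda)\mathbf 1p$, with $0<\lambda<1$. Every permutation matrix $\sigma$ commutes with $T$ and so lies in $\Gamma_T$. By Lemma 2.6 below, all $K!$ matrices $T\sigma$ have the same invariant measure.

**Example 2.3 (Pairs are not enough).** Suppose that $T'=2\cdot\mathbf 1p-T$ has positive entries. It preserves $p$ and acts as $-A$ on $\mathcal H$. By (2.3), $\pi_T$ and $\pi_{T'}$ have the same two-site marginals on every network. The two matrices in [3, Example 3.4] are related in this way.

**Example 2.4 (Singular matrices).** Suppose that each site is a possible parent of at most $m$ sites. On the alphabet $[m+1]\times\{0,1\}$, choose distinct $q_1,\dots,q_{m+1}\in(0,1)$ and put
$$
T\big((a,b),(a',b')\big)=\frac{q_a^{b'}(1-q_a)^{1-b'}}{m+1}.
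$$
At equilibrium, the first coordinates are i.i.d. uniform and independent of the second coordinates at the same time. Given the parent choices, different groups of siblings are independent. Each group has at most $m$ members, so its law depends only on the sums $\sum_aq_a^j$ with $j\le m$.

A small change in the constant term of $\prod_a(z-q_a)$ moves its roots and preserves these sums. Hence a continuum of positive singular matrices share one invariant measure.

**Example 2.5 (A network that is too small).** Let $N=K=3$, $W_{xy}\equiv1/3$, and $p$ be uniform. Identify $z\in\mathbb C$ with the centered function $k\mapsto\sqrt2\operatorname{Re}(ze^{2\pi ik/3})$. Then $\Delta_2(z,z)=|z|^2$ and $\Delta_3(z,z,z)=2^{-1/2}\operatorname{Re}z^3$. For any orthogonal map $O$ of $\mathcal H$, the extension of $O/4$ is a stochastic matrix with entries at least $1/6$.

Take $Az=iz/4$. Then $H_{xy}=hI$ for $x\ne y$, with a scalar $h$. On $\mathcal H$,
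$$
\nu_{123}=\tfrac29\,\nu_{123}\circ A+\big(\tfrac23h+\tfrac19\big)\Delta_3 .
$$
By iteration, $\nu_{123}$ is symmetric with cubic form $\operatorname{Re}(az^3)$ for some $a\in\mathbb C$. Some reflection $S$ fixes this form. The pair forms are multiples of $\Delta_2$ on $\mathcal H$, so $S$ fixes $\nu_{123}$ on all of $\mathbb R^3$. Therefore $T'=ST$ has invariant measure $\pi_T$, and $\det T'=-\det T$.

A transposition $\sigma$ satisfies $A^{-1}\sigma A=-\sigma$ on $\mathcal H$. This map reverses the sign of $\Delta_3$, so it is not a permutation. Thus $\Gamma_T$ contains only even permutations, and $T'\notin T\Gamma_T$.

### 2.2 Symmetries

For the rest of this section, $T$ is nonsingular. We first show that the elements of $\Gamma_T$ cannot be detected on any network.

**Lemma 2.6.** *If $\sigma\in\Gamma_T$, then relabeling every site by $\sigma$ preserves $\pi_T$. In particular, $p\sigma=p$. Moreover, $T\sigma$ is primitive and $\pi_{T\sigma}=\pi_T$.*

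**Proof.** Let $\mathbf U_\sigma$ be the kernel that relabels every site by $\sigma$. By (1.1), $\mathbf P_{T\sigma}=\mathbf P_T\mathbf U_\sigma$ and $\mathbf P_{\sigma T}=\mathbf U_\sigma\mathbf P_T$. The permutation matrices $\sigma_t=T^t\sigma T^{-t}$ satisfy $T\sigma_t=\sigma_{t+1}T$. Hence
$$
\pi_T\mathbf U_\sigma=\pi_T\mathbf P_T^t\mathbf U_\sigma=\pi_T\mathbf U_{\sigma_t}\mathbf P_T^t .
$$
The right side converges to $\pi_T$, because the convergence in Lemma A.1 is uniform in the initial state. Thus $\pi_T\mathbf U_\sigma=\pi_T$ and $\pi_T\mathbf P_{T\sigma}=\pi_T$. Finally, $(T\sigma)^t\in T^t\Gamma_T$ has positive entries for large $t$. ∎

Next we describe $\Gamma_T$ by finitely many nondegenerate equations. For a linear map $S$ of $\mathcal H$, define the following list of forms on $\mathcal H$:
$$
\Phi(S)=\big(\Delta_r\circ(A^{-j}S)\big)_{r\in\{2,3\},\ 0\le j<D}.
$$

**Lemma 2.7.**

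(i) *For $r=2,3$, any $D$ consecutive powers of $A^{\otimes r}$ span all its integer powers.*

(ii) *We have $\Phi(S)=\Phi(I)$ if and only if $S\in\Gamma_T$.*

(iii) *On each bounded set of maps $S$, we have $\operatorname{dist}(S,\Gamma_T)\le C\|\Phi(S)-\Phi(I)\|$.*

**Proof.** (i) The algebra $\mathbb R[A]$ has dimension at most $K-1$. Each $(A^j)^{\otimes r}$ is a symmetric tensor over this algebra. These tensors therefore span a space of dimension at most $\binom{K-2+r}{r}\le D$. So the minimal polynomial of $A^{\otimes r}$ has degree at most $D$. Its constant term is nonzero because $A$ is invertible, and (i) follows.

(ii) By (i), $\Phi(S)=\Phi(I)$ holds exactly when $A^{-j}SA^j$ fixes $\Delta_2$ and $\Delta_3$ for all $j\in\mathbb Z$. This is true for $S\in\Gamma_T$, since these conjugates are permutations preserving $p$.

Conversely, suppose that $R$ fixes $\Delta_2$ and $\Delta_3$ on $\mathcal H$. Its extension is orthogonal. It fixes $\Delta_3$ on $\mathbb R^K$, because $\Delta_3(\mathbf 1,f,g)=\Delta_2(f,g)$. Hence
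$$
\Delta_2\big((Rf)(Rg),Rh\big)=\Delta_2(fg,h)=\Delta_2\big(R(fg),Rh\big).
$$
So $R$ is an automorphism of the algebra $\mathbb R^K$, and it permutes the indicator functions of the letters. Apply this to each $R=A^{-j}SA^j$.

(iii) Let $Y$ lie in the kernel of the derivative of $\Phi$ at $I$, and put $Y\mathbf 1=0$. The components with $j=0$ show that $Y$ is skew-adjoint and that
$$
\Delta_3(Yf,g,h)+\Delta_3(f,Yg,h)+\Delta_3(f,g,Yh)=0,
$$
first on $\mathcal H$ and then on $\mathbb R^K$. Hence $Y(fg)=gYf+fYg$. For an indicator function $e$ this gives $(\mathbf 1-2e)Ye=0$, so $Y=0$.

The derivative is therefore injective, and the bound holds near $I$. It holds near each $\sigma\in\Gamma_T$, because $\Phi(\sigma S)=\Phi(S)$. Away from $\Gamma_T$, it follows from (ii) and compactness. ∎

### 2.3 Rigidity

We follow three ancestral lines backward from distant sites. Before any two can meet, each step backward multiplies the averaged marginal by $(A^{-1})^{\otimes3}$. Lemma 2.7(i) then expresses the marginal at the first possible meeting through marginals at distinct sites. This gives access to the diagonal form $\Delta_3$.

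A *probe of depth $\ell\ge1$* is a finitely supported probability measure $\omega$ on triples satisfying
$$
\operatorname{sep}(x_1,x_2)=\ell,\qquad \operatorname{sep}(x_1,x_3)\ge\ell,\qquad \operatorname{sep}(x_2,x_3)\ge\ell .
$$
Sample a triple from $\omega$ and run independent walks from its sites. For $r=2,3$, let $\mathbf B_t^r\in V^r$ list the positions of the first $r$ walks. Let $\tau_r$ be the first time two of these positions coincide. Define the forms
$$
m_t^r=\mathbb E[\mu_{\mathbf B^r_t};\tau_r>t],\qquad n_t^r=\mathbb E[\mu_{\mathbf B^r_{t+1}};\tau_r>t],\qquad b_t^r=\mathbb E[\mu_{\mathbf B^r_t};\tau_r=t]. \tag{2.4}
$$
By (2.1) and the Markov property,
$$
m_t^r=n_t^r\circ T,\qquad n_t^r=m_{t+1}^r+b_{t+1}^r,\qquad b_t^r=0\quad(t<\ell). \tag{2.5}
$$

On $\mathcal H$, Lemma 2.1 gives
$$
b_t^r=\Delta_rL_t^r. \tag{2.6}
$$
Here $L_t^2=\mathbb P\{\tau_2=t\}I$. The operator $L_t^3$ is a linear combination, with nonnegative weights of total $\mathbb P\{\tau_3=t\}$, of operators of the forms
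$$
H_{xy}\otimes I\otimes I,\qquad I\otimes H_{xy}\otimes I,\qquad I\otimes I\otimes H_{xy}.
$$
A triple collision is the case $H_{xx}=I$. Since $\mathbb P\{\tau_r=\ell\}>0$, there is $\gamma>0$ such that $L_\ell^2\ge\gamma I$ and $L_\ell^3\ge\gamma I$.

For a stochastic matrix $T'$, define the following residual, in which the forms are taken on $\mathbb R^K$:
$$
\operatorname{res}(T')=\max_{r\in\{2,3\}}\ \max_{0\le t<\ell+D}\|m_t^r-n_t^r\circ T'\|.
$$

**Proposition 2.8 (Stability).** *If $\ell\ge D$, then every stochastic matrix $T'$ satisfies*
$$
\operatorname{dist}(T',T\Gamma_T)\le C\operatorname{res}(T'),
$$
*where $C$ depends only on $T$, $\ell$ and $\gamma$.*

**Proof.** Put $\varepsilon=\operatorname{res}(T')$. Write $u\approx v$ if $\|u-v\|\le C\varepsilon$, with $C$ as in the statement. Say that $S$ *almost fixes* $m$ if $m\circ S\approx m$. All forms and operators below have norms bounded in terms of $T$ and $\ell$.

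*Step 1: reduction to $\mathcal H$.* Let $R=T^{-1}T'$. Then $R\mathbf 1=\mathbf 1$ and $m_t^r\circ R=n_t^r\circ T'$. So $R$ almost fixes $m_t^r$ for $t<\ell+D$. Since $m_0^2(f,\mathbf 1)=pf$, we get $pR\approx p$. The matrix
$$
S=R-\mathbf 1(pR-p)
$$
satisfies $S\approx R$, $S\mathbf 1=\mathbf 1$ and $pS=p$. From now on we restrict all forms to $\mathcal H$, and we put $S_j=A^{-j}SA^j$ for $0\le j<D$.

*Step 2: an induction.* Fix $r\in\{2,3\}$ and drop the superscript. Assume that
$$
L_tS_j^{\otimes r}\approx S_j^{\otimes r}L_t\qquad(t\ge0,\ 0\le j<D). \tag{2.7}
$$
We claim that, for $0\le j<D$, the map $S_j$ almost fixes $\Delta_r$ and each $m_t$ with $t<\ell+D-j$.

The assertion about the $m_t$ holds for $j=0$ by Step 1. Suppose it holds for some $j<D$. Then $S_j$ almost fixes $m_0,\dots,m_\ell$. By (2.5),
$$
m_t=m_0\circ A^{-t}\quad(t<\ell),\qquad m_\ell+b_\ell=m_0\circ A^{-\ell}.
$$
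Since $\ell\ge D$, Lemma 2.7(i) shows that $m_\ell+b_\ell$ is a linear combination of $m_0,\dots,m_{D-1}$. Its coefficients depend only on $T$ and $\ell$. Hence $S_j$ almost fixes $b_\ell$. By (2.6) and (2.7),
$$
(\Delta_r\circ S_j-\Delta_r)L_\ell\approx0 .
$$
As $L_\ell\ge\gamma I$, the map $S_j$ almost fixes $\Delta_r$.

By (2.6) and (2.7) again, $S_j$ almost fixes every $b_t$. It therefore almost fixes
$$
m_t\circ A^{-1}=m_{t+1}+b_{t+1}\qquad(t<\ell+D-j-1).
$$
Composing with $A$ shows that $A^{-1}S_jA$ almost fixes these $m_t$. This completes the induction.

*Step 3: pairs.* For $r=2$, condition (2.7) is trivial. So $S$ almost fixes $\Delta_2\circ A^{-j}$ for $0\le j<D$. By Lemma 2.7(i), these forms span
$$
\mathcal U=\operatorname{span}\{\Delta_2\circ A^j:j\in\mathbb Z\}.
$$
This space depends only on $T$, so $\|u\circ S-u\|\le C\varepsilon\|u\|$ for all $u\in\mathcal U$. The same bound holds for each $S_j$, because $\mathcal U$ is invariant under composition with $A^{\pm1}$.

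For all $x,y$, the form $\Delta_2(\cdot,H_{xy}\cdot)$ lies in $\mathcal U$, and $0\le H_{xy}\le I$. Hence, uniformly in $x$ and $y$,
$$
S_j^*S_j\approx I,\qquad S_j^*H_{xy}S_j\approx H_{xy}.
$$
The self-adjoint maps $S_jS_j^*$ and $S_j^*S_j$ have the same eigenvalues, so $S_jS_j^*\approx I$. It follows that
$$
H_{xy}S_j\approx S_jS_j^*H_{xy}S_j\approx S_jH_{xy}. \tag{2.8}
$$

*Step 4: triples.* By (2.8) and the description of $L_t^3$, condition (2.7) holds for $r=3$. Step 2 shows that $S$ almost fixes $\Delta_3\circ A^{-j}$ for $0\le j<D$. Thus $\Phi(S)\approx\Phi(I)$. Lemma 2.7(iii) gives $\sigma\in\Gamma_T$ with $S\approx\sigma$. Therefore $T'=TR\approx T\sigma$. ∎

**Theorem 2.9 (Rigidity).** *Suppose that the network has three sites with pairwise separation at least $D=\binom{K+1}{3}$. Let $T$ be primitive and nonsingular. For any stochastic matrix $T'$, the following are equivalent.*

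(i) *The measure $\pi_T$ is invariant for $\mathbf P_{T'}$.*

(ii) *Some invariant measure of $\mathbf P_{T'}$ has the same three-site marginals as $\pi_T$.*

(iii) *$T'=T\sigma$ for some $\sigma\in\Gamma_T$.*

*Moreover, $\Gamma_T$ is exactly the group of relabelings of $[K]$ that preserve $\pi_T$.*

**Proof.** Lemma 2.6 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate.

Assume (ii). The two invariant measures have the same forms $\mu_{\mathbf x}$ and $\nu_{\mathbf x}$ of order at most three. Hence $\mu_{\mathbf x}=\nu_{\mathbf x}\circ T'$ for all pairs and triples of distinct sites. Order the three given sites so that $\operatorname{sep}(x_1,x_2)$ is the smallest of their separations. The point mass at this triple is a probe of depth at least $D$, and $\operatorname{res}(T')=0$. Proposition 2.8 gives (iii).

Finally, if a relabeling $\sigma$ preserves $\pi_T$, then $T'=T\sigma$ satisfies (i). So $\sigma\in\Gamma_T$. The converse is Lemma 2.6. ∎

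For two letters, the classification is complete on every network with at least three sites.

**Corollary 2.10.** *Let $K=2$ and $|V|\ge3$. Two distinct primitive matrices have the same invariant measure if and only if they are*
$$
\begin{pmatrix}1-a&a\\a&1-a\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}a&1-a\\1-a&a\end{pmatrix}
$$
*for some $a\in(0,1)\setminus\{1/2\}$.*

**Proof.** Here $D=1$, so any three distinct sites qualify. A singular $2\times2$ stochastic matrix equals $\mathbf 1p$. Thus, of two distinct matrices with the same invariant measure, at least one, say $T$, is nonsingular. By Theorem 2.9, the other is $T\sigma$, where $\sigma$ is the transposition and $p\sigma=p$. This forces $T$ to be symmetric. Conversely, a symmetric $T$ commutes with $\sigma$, and Lemma 2.6 applies. ∎

## 3 Invariant measures and local transition matrices

We now study the map $T\mapsto\pi_T$ on finite networks. We first invert it explicitly outside an algebraic set, and then determine how it distorts distances.

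### 3.1 An explicit inverse map

Let $q$ be an inner product on $\mathcal H$ and $m$ a trilinear form on $\mathcal H$. Define a product by $q(f\star g,h)=m(f,g,h)$. For a $q$-orthonormal basis $(e_i)$, put
$$
v_1=\sum_ie_i\star e_i,\qquad v_{j+1}=v_1\star v_j,\qquad M(q,m)=[\mathbf 1,v_1,\dots,v_{K-1}]\in\mathbb R^{K\times K}.
$$
The vector $v_1$ is the contraction of $\star$ with $q^{-1}$, so it does not depend on the basis.

Suppose that three distinct sites $x,y,z$ have a common possible parent. Such sites exist in every graph network with $N\ge3$. Put
$$
\alpha=\sum_uW_{xu}W_{yu}>0,\qquad\beta=\sum_uW_{xu}W_{yu}W_{zu}>0.
$$
Lemma 2.1 gives $\nu_{xy}\ge\alpha\Delta_2$ on $\mathcal H$. Hence $\Lambda(T)=\det M(\nu_{xy},\nu_{xyz})$ is defined for every primitive $T$.

**Theorem 3.1 (Rational inverse).** *The function $\Lambda$ is rational and not identically zero. If $\Lambda(T)\det T\ne0$, then $T$ is the only stochastic matrix for which $\pi_T$ is invariant, and*
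$$
T=M(\nu_{xy},\nu_{xyz})\,M(\mu_{xy},\mu_{xyz})^{-1}. \tag{3.1}
$$

**Proof.** By Cramer's rule, $p$ and $\pi_T$ are rational in $T$. Computing in the basis $(\mathbf 1_{\{k\}}-p_k\mathbf 1)_{k<K}$ of $\mathcal H$ shows that $\Lambda$ is rational.

At $T=\mathbf 1p$, the measure $\pi_T$ is a product. On $\mathcal H$ we then have $\nu_{xy}=\alpha\Delta_2$ and $\nu_{xyz}=\beta\Delta_3$, so
$$
f\star g=\frac\beta\alpha\big(fg-p(fg)\mathbf 1\big),\qquad v_1(k)=\frac\beta{\alpha^2}\Big(\frac1{p_k}-K\Big).
$$
Thus $v_j(k)$ is a polynomial of degree exactly $j$ in $1/p_k$. By the Vandermonde formula, $\Lambda(\mathbf 1p)\ne0$ when the $p_k$ are distinct.

Now let $\Lambda(T)\det T\ne0$, and suppose that $\pi_T$ is invariant for $T'$. Then $pT'=p$, $\mu_{xy}=\nu_{xy}\circ T'$ and $\mu_{xyz}=\nu_{xyz}\circ T'$. The form $\mu_{xy}$ is positive definite on $\mathcal H$ by Lemma 2.1. So $T'$ is an isometry from $(\mathcal H,\mu_{xy})$ onto $(\mathcal H,\nu_{xy})$, and it carries one product $\star$ to the other. Hence
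$$
T'M(\mu_{xy},\mu_{xyz})=M(\nu_{xy},\nu_{xyz}).
$$
The right side is invertible, so $T'$ equals the right side of (3.1). The same argument applies to $T$ itself. ∎

### 3.2 Two-sided Lipschitz dependence on the local transition matrix

To obtain bounds that are uniform in $N$, we spread the probe over the whole network.

**Assumption 3.2.** For some $\eta\in(0,1)$, the matrix $W$ is a graph network on $N>\eta^{-4D}$ sites, its nonzero entries are at least $\eta$, and
$$
\sum_xW^t(x,y)\le\eta^{-1}\qquad(t\ge0,\ y\in V). \tag{3.2}
$$

Condition (3.2) holds if $W$ is doubly stochastic. It also holds for uniform weights on closed neighborhoods $V_x$ of size at most $1/\eta$, because then $|V_x|W^t(x,y)=|V_y|W^t(y,x)$. The assumption therefore covers all sufficiently large connected graphs of bounded degree.

A ball of radius $j$ contains at most $\eta^{-j}$ sites, so every site starts a geodesic of length $4D$. Choose one such geodesic for each site, and record its points at positions $0$, $2D$ and $4D$. The uniform measure on these $N$ triples is a probe of depth $D$. We call it the *uniform probe*.

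Let $s>0$ be the smallest singular value of $A$, for nonsingular $T$. With probability at least $\eta^{2D}$, the first two walks meet at time $D$ at position $D$ of the geodesic. The third walk is then within distance $4D$ of them. Sites $x,y$ at distance at most $4D$ satisfy $H_{xy}\ge(\eta s)^{4D}I$. We may therefore take
$$
\gamma=\eta^{6D}s^{4D}. \tag{3.3}
$$
For the uniform probe, the constant in Proposition 2.8 thus depends only on $T$ and $\eta$.

For a configuration $X$, define $\widehat m_t^r$ and $\widehat n_t^r$ by replacing $\mu_{\mathbf y}$ in (2.4) with the form $(f_i)\mapsto\prod_if_i(X_{y_i})$. Their means under $\pi_T$ are $m_t^r$ and $n_t^r$. Each of their entries has the form
$$
F(X)=\sum_{\mathbf y\in V^r}\theta(\mathbf y)\,\mathbf 1\{X_{y_1}=k_1,\dots,X_{y_r}=k_r\},\qquad r\le3, \tag{3.4}
$$
where $\theta$ is a subprobability measure whose one-site marginals are at most $\kappa/N$. By the bound on balls and (3.2), we can take $\kappa=\eta^{-4D-1}$. Lemma A.3 shows that such averages have fluctuations $O(N^{-1/2})$.

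Write $\mathrm{KL}$ for relative entropy and $\mathsf h^2(\pi,\pi')=\sum_X(\sqrt{\pi(X)}-\sqrt{\pi'(X)})^2$ for the squared Hellinger distance.

**Theorem 3.3.** *Let $T$ and $T'$ be stochastic matrices with all entries at least $\varepsilon_0>0$.*

(a) *On every network with $N$ sites,*
$$
\mathrm{KL}(\pi_T\,\|\,\pi_{T'})\le2K\varepsilon_0^{-3}\,N\,\|T-T'\|^2.
$$

(b) *Suppose that $T$ is nonsingular and Assumption 3.2 holds. With constants depending only on $T$, $\eta$ and $\varepsilon_0$,*
$$
c\min\{1,N\operatorname{dist}(T',T\Gamma_T)^2\}\le\mathsf h^2(\pi_T,\pi_{T'})\le C\min\{1,N\operatorname{dist}(T',T\Gamma_T)^2\}.
$$

The proof is in Section A.3.

## 4 Inference from a single snapshot

In this section the data consist of one configuration:
$$
\textbf{Snapshot data:}\qquad X=(X_x(t))_{x\in V}.
$$
The initial state is arbitrary, and the estimators do not use $t$. A sample from $\pi_T$ corresponds to $t=\infty$. We first take the network as known, and then estimate its weights on a lattice.

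### 4.1 LSE on a known network

We fit the stationarity equations $m_j^r=n_j^r\circ T$ of the uniform probe:
$$
\widehat T\in\operatorname*{arg\,min}_{T'\text{ stochastic}}\mathcal E(T'),\qquad \mathcal E(T')=\sum_{r=2}^3\sum_{j=0}^{2D-1}\|\widehat m_j^r-\widehat n_j^r\circ T'\|^2. \tag{4.1}
$$
For fixed $K$ and $\eta$, the coefficients of $\mathcal E$ are computed from local sums in $O(N)$ operations. The remaining minimization is nonconvex, but its size is independent of $N$: the loss is a polynomial of degree at most six in $K^2$ variables.

**Theorem 4.1 (Non-asymptotic bound).** *Let $T$ be primitive and nonsingular, and let Assumption 3.2 hold. There are $C<\infty$ and $\rho<1$, depending only on $T$ and $\eta$, such that for every $\delta\in(0,1)$,*
$$
\mathbb P\left\{\operatorname{dist}(\widehat T,T\Gamma_T)>C\Big(\sqrt{\frac{\log(2/\delta)}N}+\rho^t\Big)\right\}\le\delta .
$$

**Proof.** Let $u$ be the largest of the errors $\|\widehat m_j^r-m_j^r\|$ and $\|\widehat n_j^r-n_j^r\|$ over the indices in (4.1). By (2.5), $\mathcal E(\widehat T)\le\mathcal E(T)\le Cu^2$. The triangle inequality gives $\operatorname{res}(\widehat T)\le Cu$. By Proposition 2.8 and (3.3), $\operatorname{dist}(\widehat T,T\Gamma_T)\le Cu$.

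The number of entries involved depends only on $K$. Lemma A.3 and a union bound give the required estimate for $u$. ∎

The rate cannot be improved, even if the error is measured modulo all relabelings.

**Proposition 4.2 (Lower bound).** *Let $T_0$ be a nonsingular stochastic matrix with positive entries. There is $c>0$ with the following property. On any network with $N$ sites, there is a stochastic $T_1$ with $\|T_1-T_0\|=2c/\sqrt N$ such that every estimator $\widetilde T$ satisfies*
$$
\max_{i\in\{0,1\}}\ \pi_{T_i}\Big\{\min_\sigma\|\widetilde T(X)-T_i\sigma\|\ge\frac c{\sqrt N}\Big\}\ge\frac14,
$$
*where $\sigma$ ranges over all permutation matrices.*

**Proof.** Take any stochastic $T_1$ at the stated distance. The matrices $T_0\sigma$ are distinct, so for small $c$ the sets $\{T_0\sigma\}$ and $\{T_1\sigma\}$ are at distance $2c/\sqrt N$. The complements of the two displayed events are then disjoint.

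For small $c$, Theorem 3.3(a) and Pinsker's inequality give $|\pi_{T_0}(E)-\pi_{T_1}(E)|\le1/2$ for every event $E$. The two error probabilities therefore sum to at least $1/2$. ∎

### 4.2 Joint inference of the weights and the local transition matrix

Let $V=(\mathbb Z/n\mathbb Z)^d$, $N=n^d$ and $W_{xy}=w(y-x)$. Call a probability vector $w$ on $\{-L,\dots,L\}^d$ *admissible* if $w(-u)=w(u)$, $w(0)>0$, and its support generates $\mathbb Z^d$. The support need not be known. Let $\Theta$ be any compact set of pairs $(w,T)$ with $w$ admissible and $T$ primitive and nonsingular.

Let $\mathbf s(w,T)$ be the vector of stationary probabilities
$$
\mathbb P\{X_0=k_0,\ X_u=k_1,\ X_v=k_2\},\qquad |u|_\infty,|v|_\infty\le8DL,\quad k_0,k_1,k_2\in[K].
$$
Let $\widehat{\mathbf s}$ list the frequencies of these patterns among the $N$ translates in the snapshot. We use the estimator
$$
(\widehat w,\widehat T)\in\operatorname*{arg\,min}_{(w',T')\in\Theta}\|\widehat{\mathbf s}-\mathbf s(w',T')\|^2 .
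$$

**Theorem 4.3.** *Fix $(w,T)\in\Theta$. There are $C<\infty$ and $\rho<1$, independent of $n$, such that the following hold for all $n>8DL$.*

(a) *For every $(w',T')\in\Theta$,*
$$
\|w'-w\|+\operatorname{dist}(T',T\Gamma_T)\le C\,\|\mathbf s(w',T')-\mathbf s(w,T)\|.
$$

(b) *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\widehat w-w\|+\operatorname{dist}(\widehat T,T\Gamma_T)\le C\Big(\sqrt{\frac{\log(2/\delta)}N}+\rho^t\Big).
$$

The proof is in Section A.4. Taking $\Theta$ to consist of two points shows that two such PCA have the same invariant measure exactly when $w'=w$ and $T'\in T\Gamma_T$.

For the cycle model with $1\le n_v\le L$, there are finitely many possible $w$. Part (b) then shows that one stationary snapshot recovers $n_v$ exactly, with probability at least $1-2e^{-cN}$.

## 5 Future work

The threshold $D=\binom{K+1}{3}$ is sharp for $K=2$, and Example 2.5 shows that separation one is insufficient for $K=3$. We do not know whether a threshold independent of $K$ exists. For singular matrices, Example 2.4 shows that a classification must involve more than relabelings.

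Our joint identification result requires translation-invariant symmetric weights. Directed lattice weights remain open, as does the recovery of an arbitrary graph from repeated snapshots. Finally, our constants depend on $T$ through a compactness argument. Explicit bounds, particularly near singular matrices and matrices with symmetries, would be useful in applications.

## A Preliminaries and proofs

### A.1 Ancestral lines and ergodicity

For primitive $T$, choose $C_0\ge1$ and $\rho_0\in(0,1)$ such that $\max_j\|T^t(j,\cdot)-p\|_1\le C_0\rho_0^t$ for all $t\ge0$. Write $\mathbf P=\mathbf P_T$. For a function $F$ of the configuration, let $\operatorname{osc}F=\sup F-\inf F$. Let $\partial_yF$ be the largest change in $F$ caused by changing the state at $y$ alone.

**Lemma A.1.** *Let $F:[K]^V\to[0,1]$ depend only on the sites $x_1,\dots,x_r$, and put $\varepsilon_t=2rC_0\rho_0^{t/r-1}$. Then*
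$$
\operatorname{osc}(\mathbf P^tF)\le\varepsilon_t,\qquad \partial_y(\mathbf P^tF)\le\varepsilon_t\sum_{i=1}^rW^t(x_i,y). \tag{A.1}
$$
*Consequently, there is a unique invariant measure $\pi_T$, it satisfies $|\mathbf P^tF-\pi_T(F)|\le\varepsilon_t$, and its one-site marginals equal $p$.*

**Proof.** Condition on all parent choices, and trace the ancestors of $x_1,\dots,x_r$ from time $t$ back to time $0$. Their number is monotone and takes at most $r$ values. It is therefore constant over some stretch of $u\ge t/r-1$ steps.

During this stretch, the states on the ancestral lines evolve as independent $T$-chains. Whatever their states at its start, their joint law at its end is within $rC_0\rho_0^u$, in $\ell^1$, of a product of copies of $p$. The initial configuration affects $F(X(t))$ only through these states. So the conditional means of $F(X(t))$ for two initial configurations differ by at most $\varepsilon_t$.

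If the two configurations differ only at $y$, the conditional means agree unless $y$ is an ancestor at time $0$. That event has probability at most $\sum_iW^t(x_i,y)$. Averaging over the parent choices proves (A.1).

The intervals $[\inf\mathbf P^tF,\sup\mathbf P^tF]$ are nested and shrink to a point. These limits give consistent finite-dimensional distributions, and hence a measure $\pi_T$. It is invariant because $\mathbf P$ preserves functions of finitely many sites, and it is unique because the convergence is uniform. Finally, the law of $X_x(t)$ is a mixture of rows of $T^t$, so it tends to $p$. ∎

### A.2 Concentration inequalities

**Theorem A.2 (Bounded differences [14]).** *Let $G$ be a function of finitely many independent variables. Suppose that changing the variable with index $y$ changes $G$ by at most $c_y$. Then $\mathbb Ee^{\lambda(G-\mathbb EG)}\le\exp(\lambda^2\sum_yc_y^2/8)$ for all real $\lambda$.*

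**Lemma A.3.** *Suppose that a network on $N$ sites satisfies (3.2), and let $F$ be as in (3.4). Put $\rho=\rho_0^{1/3}$. For every initial state and every $u>0$,*
$$
\mathbb P\{|F(X(t))-\pi_T(F)|>u+C\rho^t\}\le2e^{-cNu^2}.
$$
*Under $\pi_T$ the same bound holds without the term $C\rho^t$, and $\operatorname{Var}_{\pi_T}F\le C/N$. The constants depend only on $\kappa,\eta,C_0,\rho_0$.*

**Proof.** Let $\theta_i$ be the one-site marginals of $\theta$. By (A.1),
$$
\partial_y(\mathbf P^jF)\le C\rho^j\sum_i(\theta_iW^j)(y).
$$
Each $\theta_iW^j$ has total mass at most one and entries at most $\kappa/(\eta N)$. Hence $\sum_y\partial_y(\mathbf P^jF)^2\le C\rho^{2j}/N$. Now write
$$
F(X(t))-\mathbf P^tF(X(0))=\sum_{j=0}^{t-1}\big[\mathbf P^jF(X(t-j))-\mathbf P^{j+1}F(X(t-j-1))\big].
$$
Given the past up to time $t-j-1$, the term with index $j$ is a centered function of independent updates. Applying Theorem A.2 successively bounds the moment generating function of the sum by $e^{C\lambda^2/N}$.

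Chernoff's bound and $|\mathbf P^tF-\pi_T(F)|\le C\rho^t$ give the first claim. Letting $t\to\infty$ gives the stationary bound, and integrating it gives the variance bound. ∎

### A.3 Proof of Theorem 3.3

**Part (a).** Put $\delta=\max_j\|T(j,\cdot)-T'(j,\cdot)\|_1$, so that $\delta^2\le K\|T-T'\|^2$. Multiplication by $T$ contracts the $\ell^1$ norm of zero-sum row vectors by a factor of at most $1-\varepsilon_0$. The identity
$$
(T')^t-T^t=\sum_{j=0}^{t-1}(T')^j(T'-T)T^{t-1-j}
$$
therefore shows that corresponding rows of $T^t$ and $(T')^t$ differ by at most $\delta/\varepsilon_0$ in $\ell^1$. For $t\ge1$ their entries are at least $\varepsilon_0$. Since $\mathrm{KL}\le\chi^2$, their relative entropy is at most $\delta^2/\varepsilon_0^3$. Letting $t\to\infty$ gives the same bound for the invariant vectors $p$ and $p'$.

The ancestral lines of all $N$ sites merge almost surely, because $W$ is finite, irreducible and aperiodic. Suppress the ancestors with only one child in this genealogy. The result is a rooted tree with at most $2N-2$ edges, with integer lengths $t_e\ge1$. Its law does not depend on $T$.

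Given the tree, a sample from $\pi_T$ is obtained by drawing the root state from $p$ and applying $T^{t_e}$ along each edge. Apply the chain rule for relative entropy to the tree and the states at all its vertices. Then discard everything except the leaf states. This gives
$$
\mathrm{KL}(\pi_T\,\|\,\pi_{T'})\le(2N-1)\,\delta^2/\varepsilon_0^3 .
$$

**Part (b).** For the upper bound, replace $T$ by the element of $T\Gamma_T$ nearest to $T'$, using Lemma 2.6. Then apply (a) and $\mathsf h^2\le\min\{2,\mathrm{KL}\}$.

For the lower bound, use the uniform probe, and let primes denote the forms (2.4) for $\pi_{T'}$. Since $m'=n'\circ T'$, we have
$$
m-n\circ T'=(m-m')-(n-n')\circ T'.
$$
By Proposition 2.8 and (3.3), some average $F$ of the form (3.4) satisfies
$$
g:=|\pi_T(F)-\pi_{T'}(F)|\ge c\operatorname{dist}(T',T\Gamma_T).
$$
Lemma A.3 applies to both matrices with $C_0=2$ and $\rho_0=1-\varepsilon_0$, so both variances of $F$ are at most $C/N$. Center $F$ at the midpoint of its two means, and factor $\pi_T-\pi_{T'}$ as a difference of squares. The Cauchy–Schwarz inequality gives
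$$
g^2\le\mathsf h^2(\pi_T,\pi_{T'})\,\big(2\operatorname{Var}_{\pi_T}F+2\operatorname{Var}_{\pi_{T'}}F+g^2\big).
$$
Hence $\mathsf h^2\ge c\min\{1,Ng^2\}$, as required. ∎

### A.4 Proof of Theorem 4.3

We recover $w$ from pair correlations and then apply Proposition 2.8. Put $\phi_w(\xi)=\sum_uw(u)e^{iu\cdot\xi}$, which is real, and $k=(K-1)^2$. We have $k\le D$, since this is equivalent to $(K-2)(K-3)\ge0$.

**The spectral density.** Let $Z_x$ be the row vector of indicators $(\mathbf 1\{X_x=j\})_{j<K}$. The matrix $\bar T=(T_{ij}-T_{Kj})_{i,j<K}$ represents $T$ modulo constants, so it is similar to $A$. The invariant measure is translation invariant by uniqueness. For $Q(u)=\operatorname{Cov}(Z_0,Z_u)$, the law of total covariance gives
$$
Q(u)=\bar T^\top(w*w*Q)(u)\,\bar T+\mathbf 1\{u=0\}\,\Sigma .
$$
Here $\Sigma\ge0$ is the mean conditional covariance of one update.

Put $\psi(u)=\operatorname{tr}Q(u)$ and $\mathcal TY=\bar T^\top Y\bar T$. For $\xi\in(2\pi/n)\mathbb Z^d$, we obtain
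$$
\sum_{u\in V}\psi(u)e^{iu\cdot\xi}=f(\phi_w(\xi)^2),\qquad f(z)=\operatorname{tr}\big[(I-z\mathcal T)^{-1}\Sigma\big]=\frac{a(z)}{q(z)}, \tag{A.2}
$$
where $q(z)=\det(I-z\mathcal T)$.

The Taylor coefficients of $f$ are nonnegative, so
$$
\sum_{j<K}p_j(1-p_j)=\psi(0)\le f(1)\le C\operatorname{tr}\Sigma .
$$
Thus $c\le\operatorname{tr}\Sigma\le1$, uniformly over $\Theta$ and $n$. Also, $zf(z)\to-\operatorname{tr}(\mathcal T^{-1}\Sigma)<0$ as $z\to\infty$. It follows that $(w,a,q)$ lies in a compact set $\mathcal F$, independent of $n$, whose elements have $w$ admissible and satisfy
$$
\deg q=k,\qquad\deg a=k-1,\qquad q\ne0\text{ on }[0,1],\qquad\lim_{z\to\infty}\frac{za(z)}{q(z)}<0. \tag{A.3}
$$

**Lemma A.4.** *For $(w,a,q)$ and $(\tilde w,\tilde a,\tilde q)$ in $\mathcal F$, define the trigonometric polynomial*
$$
\Xi=a(\phi_w^2)\,\tilde q(\phi_{\tilde w}^2)-\tilde a(\phi_{\tilde w}^2)\,q(\phi_w^2).
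$$
*Then $\|w-\tilde w\|\le C\|\Xi\|$, where $\|\Xi\|$ is the norm of its coefficients and $C$ depends only on $\mathcal F$.*

**Proof.** Let $v=(1,2L+1,\dots,(2L+1)^{d-1})$. The map $u\mapsto u\cdot v$ is injective on $\{-L,\dots,L\}^d$. Using Chebyshev polynomials, write $\phi_w(\zeta v)=b(\cos\zeta)$. The map $w\mapsto b$ is linear and injective on symmetric vectors. For admissible $w$, the polynomial $b$ is nonconstant, has positive leading coefficient, and satisfies $b(1)=1$. Put $f=a/q$ and $\tilde f=\tilde a/\tilde q$.

*Step 1: $\Xi=0$ implies $w=\tilde w$.* In this case $f(b^2)=\tilde f(\tilde b^2)$ as rational functions. By (A.3), $1/f(z)=-\alpha z+O(1)$ at infinity with $\alpha>0$, and similarly for $\tilde f$. The polynomial
$$
\alpha b^2-\tilde\alpha\tilde b^2=(\sqrt\alpha\,b-\sqrt{\tilde\alpha}\,\tilde b)(\sqrt\alpha\,b+\sqrt{\tilde\alpha}\,\tilde b)
$$
is thus bounded at infinity, and hence constant. Its second factor is nonconstant, so its first factor vanishes. Evaluating at $1$ gives $\alpha=\tilde\alpha$, and then $b=\tilde b$.

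*Step 2: the linear bound.* Suppose the bound fails. Then there is a sequence of pairs in $\mathcal F$ with $\varepsilon_i=\|w_i-\tilde w_i\|>0$ and $\|\Xi_i\|/\varepsilon_i\to0$. Pass to a convergent subsequence, and denote the limits by dropping the index. By Step 1, $b_i$ and $\tilde b_i$ have the same limit $b$. We may also assume that $(\tilde b_i-b_i)/\varepsilon_i$ converges to a polynomial $\dot b$. Then $\dot b\ne0$ and $\dot b(1)=0$.

On $[-1,1]$ we have $f_i(b_i^2)-\tilde f_i(\tilde b_i^2)=o(\varepsilon_i)$. Since $\tilde f_i\to\tilde f$ in $C^1[0,1]$,
$$
\frac{(f_i-\tilde f_i)(b_i^2)}{\varepsilon_i}\longrightarrow2b\dot b\,\frac{d\tilde f}{dz}(b^2)\qquad\text{on }[-1,1].
$$
The left side is $(e_i/(q_i\tilde q_i))(b_i^2)$, where $e_i=(a_i\tilde q_i-\tilde a_iq_i)/\varepsilon_i$ has degree at most $2k-1$. Choose $2k$ points of $[-1,1]$ at which $b^2$ takes distinct values. Interpolation shows that $e_i$ converges to a polynomial $e$ of degree at most $2k-1$. Hence, as rational functions,
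$$
2b\dot b=g(b^2),\qquad g=\frac{e}{q\,\tilde q\,(d\tilde f/dz)}.
$$

By (A.3), $z^2\,d\tilde f/dz$ has a nonzero limit at infinity. So $g(z)=\lambda z+O(1)$ for some $\lambda$. The polynomial $b(2\dot b-\lambda b)$ is then bounded at infinity, and hence constant. This forces $2\dot b=\lambda b$. Evaluating at $1$ gives $\lambda=0$, which contradicts $\dot b\ne0$. ∎

**Proof of Theorem 4.3.** *Part (a).* Put $\varepsilon=\|\mathbf s(w',T')-\mathbf s(w,T)\|$, and let primes denote the quantities for $(w',T')$. Form $\Xi$ from $(w,a,q)$ and $(w',a',q')$. By (A.2), on $(2\pi/n)\mathbb Z^d$,
$$
\Xi(\xi)=G(\xi)\sum_{u\in V}(\psi-\psi')(u)e^{iu\cdot\xi},\qquad G=q(\phi_w^2)\,q'(\phi_{w'}^2).
$$
The frequencies of $\Xi$ and $G$ lie in $\{-4DL,\dots,4DL\}^d$, and the coefficients $G_v$ of $G$ are uniformly bounded. Since $n>8DL$, these frequencies are distinct modulo $n$. The coefficient of $\Xi$ at such a frequency $u$ therefore equals $\sum_vG_v\,(\psi-\psi')(u-v)$.

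This sum involves only displacements of size at most $8DL$, so $\|\Xi\|\le C\varepsilon$. Lemma A.4 gives $\|w-w'\|\le C\varepsilon$.

The graph of $w$ contains a geodesic of length $4D$, because $\lfloor n/2\rfloor\ge4DL$. Use the probe concentrated on its points at positions $0$, $2D$ and $4D$. The bound (3.3) holds, with $\eta$ the smallest nonzero weight of $w$. Up to time $2D$, the three walks stay within graph distance $8D$ of one another. So $\|\mu_{\mathbf y}-\mu'_{\mathbf y}\|\le C\varepsilon$ at every tuple they can visit by that time.

At a tuple of distinct sites that they can visit before time $2D$, it follows that
$$
\|\nu_{\mathbf y}-\nu'_{\mathbf y}\|\le C(\varepsilon+\|w-w'\|)\le C\varepsilon .
$$
Since $\mu'_{\mathbf y}=\nu'_{\mathbf y}\circ T'$, we get $\|\mu_{\mathbf y}-\nu_{\mathbf y}\circ T'\|\le C\varepsilon$. Averaging gives $\operatorname{res}(T')\le C\varepsilon$, and Proposition 2.8 proves (a).

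*Part (b).* The entries of $\widehat{\mathbf s}$ have the form (3.4) with $\kappa=1$, and $W$ is doubly stochastic. By the definition of the estimator,
$$
\|\mathbf s(\widehat w,\widehat T)-\mathbf s(w,T)\|\le2\|\widehat{\mathbf s}-\mathbf s(w,T)\|.
$$
Now apply (a), Lemma A.3 and a union bound. ∎
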